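\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Hyp}{\mathrm{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\given}{\,|\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stat}[1]{\mathbf{t}_{#1}}

\begin{document}

\title{\textbf{\Large A Short Proof of Optimality in Bayesian Sequential\\ Joint Detection and Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
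\maketitle

{\small
\noindent\textbf{Abstract:}
A sequential joint detection and estimation scheme should use few samples on average while keeping two error probabilities and two mean square errors below given levels. Reinhard, Fau\ss{} and Zoubir (2018) identify the best such scheme with a Bayes policy whose cost coefficients solve a linear program. We give a short proof of their theorem that does not differentiate the Bellman equation. It consists of one telescoping sum and one application of monotone convergence. The original theorem treats the Bayes policy as unique, that is, ties between actions as negligible. Two examples show that this does not follow from continuity of the posterior probabilities, and that the statement fails without it. For this reason we also cover ties. The short proof bounds their effect, and a separate argument shows that they can always be broken optimally, if necessary at random.

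\medskip
\noindent\textbf{Keywords:} Joint detection and estimation; Lagrangian duality; Linear programming; Optimal stopping; Sequential analysis.

\medskip
\noindent\textbf{Subject Classifications:} 62L10; 62L12; 62L15; 90C05.
}

\section{Introduction}

A radar receiver has to report both whether a target is present and where it is. Tasks of this kind, in which a test and an estimate matter equally, have been studied under the name of joint detection and estimation since \citet{middleton}. When samples are costly, it is natural to follow \citet{wald} and let the data determine how many are taken. Sequential schemes that control a weighted sum of detection and estimation errors were derived by \citet{yilmaz}.

\citet{rfz}, abbreviated RFZ below, constrain each error separately and minimize the expected run-length. By the classical Lagrange argument, a Bayes policy that meets the constraints with equality solves such a problem; see, e.g., \citet{novikov}. The difficulty is to show that suitable cost coefficients produce a policy that does meet the constraints. The main result of RFZ, their Theorem~5.1, states that the maximizer of the dual function does so, and that the maximum is the optimal expected run-length. Their Theorem~5.2 turns the maximization into a linear program.

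The proof in RFZ follows the method of \citet{fz}. The Bellman equation is differentiated with respect to the coefficients, and the recursions for the derivatives are matched with recursions for the errors. The same route is taken for multiple hypotheses by \citet{rfzmulti}, and generalized derivatives play a similar role in the minimax tests of \citet{fzp}. The field is surveyed by \citet{survey}.

A second route is general duality theory for problems with expectation constraints \citep{kennedy,pfeiffer}. There one passes to randomized policies, proves that the set of attainable performance vectors is closed, and separates it from the target; a recent instance is \citet[Lemma~11]{wurus}.

The proof given here needs none of these steps. The excess cost of any policy is written as the expectation of a non-negative regret. The coefficients are then perturbed, and the perturbed cost is bounded from below by minimizing along each sample path, where there are only finitely many choices. Pathwise minimization after a Doob decomposition is an idea of \citet{davis}, developed by \citet{rogers} and \citet{haugh}. The resulting lemma is an envelope theorem in the spirit of \citet{danskin} and \citet{milgrom}. Our contribution is the observation that this bound yields the constraints and the optimal run-length directly.

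Section~\ref{sec:problem} states the problem, and Section~\ref{sec:stopping} derives the regret identity. The pathwise bound follows in Section~\ref{sec:cost}, and the main theorem and the linear program in Section~\ref{sec:coeff}. The proof is complete with Theorem~\ref{thm:lp}, and no result of RFZ is used in it. The remaining material concerns ties, which Section~\ref{sec:discussion} relates to the original statement and Section~\ref{sec:examples} illustrates.

\section{Problem Statement}\label{sec:problem}

One of two hypotheses $\Hyp_0,\Hyp_1$ is drawn with prior probabilities $p(\Hyp_i)>0$. A real parameter $\Theta$ is then drawn from a prior that depends on the hypothesis. At most $N\geq1$ observations $X_1,\dots,X_N$ can be taken, one at a time.

\subsection{Assumptions and Notation}

The model is that of RFZ, without their assumption that the hypotheses are separable.
\begin{enumerate}
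\item Given the hypothesis and $\Theta$, the observations are independent, with a common distribution that is determined by $\Theta$.
\item The posterior distribution at time $n$ depends on the data only through a statistic $\stat{n}$, where $\stat{0}$ is fixed and $\stat{n+1}=\xi(\stat{n},X_{n+1})$.
\item $\E[\Theta^2]<\infty$.
\end{enumerate}
We write $\F_n=\sigma(X_1,\dots,X_n)$, with $\F_0$ trivial, and $Q_{\stat{n}}$ for the conditional law of $\stat{n+1}$ given $\F_n$. The symbol $\Hyp_i$ also denotes the event that this hypothesis is true. Relations between random variables hold almost surely, and inequalities between vectors hold componentwise.

\subsection{Formal Problem Definition}

A policy $\pi$ consists of a stopping time $\tau\in\{0,\dots,N\}$, together with $\F_n$-measurable decisions $\delta_n\in\{0,1\}$ and estimators $\hat\theta_{0,n},\hat\theta_{1,n}$. With $\delta=\delta_\tau$, its four errors form the vector
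\[
 Y_\pi=\Bigl(\one_{\{\Hyp_0,\,\delta=1\}},\;\one_{\{\Hyp_1,\,\delta=0\}},\;
 \one_{\{\Hyp_0,\,\delta=0\}}(\hat\theta_{0,\tau}-\Theta)^2,\;
 \one_{\{\Hyp_1,\,\delta=1\}}(\hat\theta_{1,\tau}-\Theta)^2\Bigr),
\]
whose components are denoted by $Y_\pi^0,\dots,Y_\pi^3$.

\begin{problem}\label{prb:bayes}
Given $C=(C_0,C_1,C_2,C_3)\geq0$, minimize $J_C(\pi)=\E[\tau+C\cdot Y_\pi]$ over all policies.
\end{problem}

\begin{problem}\label{prb:constr}
Given $\kappa_0,\kappa_1\in(0,1)$ and $\kappa_2,\kappa_3>0$, minimize $\E[\tau]$ over all policies with
\[
 P(\delta=1-i\given\Hyp_i)\leq\kappa_i,\qquad
 \E\bigl[\one_{\{\delta=i\}}(\hat\theta_{i,\tau}-\Theta)^2\given\Hyp_i\bigr]\leq\kappa_{2+i},\qquad i=0,1.
\]
\end{problem}

A policy that satisfies these constraints is called \emph{feasible}. Equivalently, $\E[Y_\pi]\leq b$, where
\[
 b=\bigl(p(\Hyp_0)\kappa_0,\;p(\Hyp_1)\kappa_1,\;p(\Hyp_0)\kappa_2,\;p(\Hyp_1)\kappa_3\bigr).
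\]

\section{Reduction to an Optimal Stopping Problem}\label{sec:stopping}

The estimators are dealt with first. Let $\hat\theta^\star_{i,n}=\E[\Theta\given\F_n,\Hyp_i]$. On the event $G=\{\Hyp_i,\tau=n,\delta=i\}$, conditioning on $\F_n$ and the hypothesis gives
\begin{equation}\label{eq:mmse}
 \E\bigl[\one_G(\hat\theta_{i,n}-\Theta)^2\bigr]
 =\E\bigl[\one_G(\hat\theta^\star_{i,n}-\Theta)^2\bigr]
 +\E\bigl[\one_G(\hat\theta_{i,n}-\hat\theta^\star_{i,n})^2\bigr].
\end{equation}
Switching to the posterior means therefore increases no component of $\E[Y_\pi]$. From now on all policies use them, and a policy is identified with the pair $(\tau,\delta)$; see also Remark~\ref{rmk:est}.

Let $Y_{n,i}$ be the error vector incurred by stopping at time $n$ and deciding for $\Hyp_i$. It is non-negative, and it is integrable by Assumption~3. For any family $(Z_{n,i})$ indexed by these $2N+2$ choices, we write $Z_\pi=Z_{\tau,\delta}$.

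Fix $C\geq0$. The posterior cost of the choice $(n,i)$ is
\[
 D_{i,n}=\E[C\cdot Y_{n,i}\given\F_n]
 =C_{1-i}\,p(\Hyp_{1-i}\given\stat{n})+C_{2+i}\,p(\Hyp_i\given\stat{n})\Var[\Theta\given\stat{n},\Hyp_i].
\]
Put $g_n=\min\{D_{0,n},D_{1,n}\}$ and define the cost function by the Bellman recursion
\begin{equation}\label{eq:bellman}
 \rho_N=g_N,\qquad d_n=1+\E[\rho_{n+1}\given\F_n],\qquad \rho_n=\min\{g_n,d_n\},\quad n<N.
\end{equation}
These variables are functions of $\stat{n}$, and they are integrable because $0\leq\rho_n\leq D_{0,n}$. The policy $\pi_C^\star=(\tau^\star,\delta^\star)$ stops at
\[
 \tau^\star=\min\{n:\rho_n=g_n\}
\]
and picks a decision $i$ that minimizes $D_{i,\tau^\star}$, with any fixed rule for the case of equality.

The \emph{regret} of the choice $(n,i)$ adds up the slack in \eqref{eq:bellman} along the way:
\begin{equation}\label{eq:regret}
 R_{n,i}=\sum_{k<n}(d_k-\rho_k)+(D_{i,n}-\rho_n).
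\end{equation}
Every term is non-negative. The usual verification argument of optimal stopping now takes the following form.

\begin{theorem}\label{thm:regret}
Every policy satisfies $J_C(\pi)=\rho_0+\E[R_\pi]$.
\end{theorem}
\begin{proof}
Since $\{\tau>k\}\in\F_k$,
\[
 \E\Bigl[\sum_{k<\tau}(d_k-\rho_k)\Bigr]
 =\E\Bigl[\sum_{k<\tau}(1+\rho_{k+1}-\rho_k)\Bigr]=\E[\tau+\rho_\tau]-\rho_0.
\]
Since $\{\tau=n,\delta=i\}\in\F_n$, we also have $\E[D_{\delta,\tau}-\rho_\tau]=\E[C\cdot Y_\pi-\rho_\tau]$. Add the two equations.
\end{proof}

By construction, $R_{\pi_C^\star}=0$. This gives the solution of the unconstrained problem.

\begin{corollary}\label{cor:bayes}
The minimum in Problem~\ref{prb:bayes} is $\rho_0$. It is attained exactly by the policies with $R_\pi=0$, and in particular by $\pi_C^\star$.
\end{corollary}

\section{Properties of the Cost Function}\label{sec:cost}

We need to know where the regret vanishes. If $R_{n,i}=0$, then $D_{i,n}=\rho_n$, so $g_n=\rho_n$ and $n\geq\tau^\star$. Hence
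\begin{equation}\label{eq:first}
 \min\{n:R_{n,i}=0\text{ for some }i\}=\tau^\star.
\end{equation}
A zero other than $(\tau^\star,\delta^\star)$ forces $D_{0,\tau^\star}=D_{1,\tau^\star}$ if $n=\tau^\star$, and $d_{\tau^\star}=\rho_{\tau^\star}$ if $n>\tau^\star$. Thus $(\tau^\star,\delta^\star)$ is the only zero of $R$ outside the \emph{tie event}
\begin{equation}\label{eq:tie}
 T_C=\{D_{0,\tau^\star}=D_{1,\tau^\star}\}\cup\{\tau^\star<N,\;g_{\tau^\star}=d_{\tau^\star}\}.
\end{equation}
On $T_C$ one can, without regret, either switch the decision or continue until the next time with $\rho_n=g_n$. By Corollary~\ref{cor:bayes}, Problem~\ref{prb:bayes} therefore has a unique solution if and only if $P(T_C)=0$.

The next lemma describes what happens when the regret is heavily weighted against another cost.

\begin{lemma}\label{lem:path}
For any integrable random variables $Z_{n,i}$,
\[
 \E\Bigl[\min_{(n,i):\,R_{n,i}=0}Z_{n,i}\Bigr]\leq\lim_{m\to\infty}\,\inf_\pi\E[mR_\pi+Z_\pi].
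\]
\end{lemma}
\begin{proof}
The limit exists because the infimum is non-decreasing in $m$. For every policy,
\[
 mR_\pi+Z_\pi\geq\min_{(n,i)}\,(mR_{n,i}+Z_{n,i}).
\]
The right-hand side is integrable. As $m\to\infty$, it increases to the minimum of $Z_{n,i}$ over the zeros of $R$, since there are finitely many indices. Monotone convergence gives the claim.
\end{proof}

\section{Optimal Coefficients of the Loss Function}\label{sec:coeff}

The Lagrangian and the dual function of Problem~\ref{prb:constr} are
\[
 \ell(C,\pi)=\E[\tau+C\cdot(Y_\pi-b)],\qquad
 L_\kappa(C)=\min_\pi\ell(C,\pi)=\rho_0-C\cdot b.
\]
In this notation, Theorem~\ref{thm:regret} reads
\begin{equation}\label{eq:lagr}
 \ell(C,\pi)=L_\kappa(C)+\E[R_\pi].
\end{equation}
A feasible policy has $\ell(C,\pi)\leq\E[\tau]$, so
\begin{equation}\label{eq:weak}
 \E[\tau]\geq L_\kappa(C)+\E[R_\pi]\qquad\text{for all feasible }\pi\text{ and all }C\geq0.
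\end{equation}
Part~(b) of the following theorem is the main theorem of RFZ. Part~(a) holds whether or not there are ties.

\begin{theorem}\label{thm:main}
Let $C$ maximize $L_\kappa$ over $[0,\infty)^4$.
\begin{enumerate}
\item[(a)] The policy $\pi_C^\star$ satisfies
\[
 \E\bigl[Y_{\pi_C^\star}(1-\one_{T_C})\bigr]\leq b\qquad\text{and}\qquad\E[\tau^\star]\leq L_\kappa(C).
\]
\item[(b)] If the optimal policy for $C$ is unique, i.e., $P(T_C)=0$, then $\pi_C^\star$ is the unique solution of Problem~\ref{prb:constr}, and $L_\kappa(C)=\E[\tau^\star]$.
\end{enumerate}
\end{theorem}
\begin{proof}
We perturb $C$ in two ways: by raising one coefficient, and by shrinking all of them. Let $u_j$ be the $j$th unit vector, let $m>0$, and let $R$ be the regret for the unperturbed $C$. By \eqref{eq:lagr}, every policy satisfies
\begin{align*}
 m\Bigl(\ell\bigl(C+\tfrac1m u_j,\pi\bigr)-L_\kappa(C)\Bigr)&=\E\bigl[mR_\pi+Y_\pi^j-b_j\bigr],\\
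 (m+1)\Bigl(\ell\bigl(\tfrac{m}{m+1}C,\pi\bigr)-L_\kappa(C)\Bigr)&=\E\bigl[mR_\pi+\tau-L_\kappa(C)\bigr].
\end{align*}
Since $C$ is a maximizer, the infimum over $\pi$ of each left-hand side is at most zero. Lemma~\ref{lem:path}, applied with $Z_{n,i}=Y^j_{n,i}-b_j$ and with $Z_{n,i}=n-L_\kappa(C)$, yields
\[
 \E\Bigl[\min_{(n,i):\,R_{n,i}=0}Y^j_{n,i}\Bigr]\leq b_j
 \qquad\text{and}\qquad
 \E\Bigl[\min_{(n,i):\,R_{n,i}=0}n\Bigr]\leq L_\kappa(C).
\]
The first minimum is non-negative and equals $Y^j_{\pi_C^\star}$ outside $T_C$. The second equals $\tau^\star$ by \eqref{eq:first}. This proves~(a).

If $P(T_C)=0$, then (a) says that $\pi_C^\star$ is feasible with $\E[\tau^\star]\leq L_\kappa(C)$. By \eqref{eq:weak}, it is optimal and $\E[\tau^\star]=L_\kappa(C)$. Again by \eqref{eq:weak}, any solution $\pi$ of Problem~\ref{prb:constr} has $R_\pi=0$, and hence equals $\pi_C^\star$.
\end{proof}

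\begin{remark}\label{rmk:est}
In case (b), a solution that uses other estimators still has $(\tau,\delta)=(\tau^\star,\delta^\star)$, by \eqref{eq:mmse}. It also has $\ell(C,\pi)\leq L_\kappa(C)$, so the last term of \eqref{eq:mmse} vanishes whenever $C_{2+i}>0$. An estimator whose constraint is slack is, of course, not determined by Problem~\ref{prb:constr}.
\end{remark}

\begin{remark}
Like RFZ, we take a maximizer as given. One exists if some policy satisfies all constraints strictly. Indeed, then $L_\kappa(C)\leq N-\varepsilon\sum_jC_j$ for some $\varepsilon>0$, and $L_\kappa$ is upper semicontinuous as an infimum of affine functions.
\end{remark}

Since $D_{i,n}$ is linear in $C$, the following is a linear program in $C\geq0$ and in non-negative integrable functions $r_n=r_n(\stat{n})$:
\begin{equation}\label{eq:lp}
\begin{aligned}
 \max_{C,\,r}\quad& r_0-C\cdot b\\
 \text{s.t.}\quad& r_n\leq D_{i,n}, && i=0,1,\quad 0\leq n\leq N,\\
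 & r_n\leq1+\int r_{n+1}\,\mathrm{d}Q_{\stat{n}}, && 0\leq n<N.
\end{aligned}
\end{equation}
The proof below is the same whether the constraints are imposed almost surely or at every state with a finite posterior second moment. Its first step is the monotonicity argument also used by RFZ.

\begin{theorem}\label{thm:lp}
A pair $(C,r)$ that satisfies the constraints in \eqref{eq:lp} is optimal if and only if $C$ maximizes $L_\kappa$ and $r_0=\rho_0$. In that case the optimal value is $L_\kappa(C)$, and $\min\{n:r_n=g_n\}=\tau^\star$. Thus \eqref{eq:lp} yields the coefficients, the value and the policy of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
For fixed $C$, the choice $r=\rho$ satisfies the constraints. Any other choice has $r_n\leq\rho_n$, by backward induction in \eqref{eq:bellman}. So the maximum over $r$ is $L_\kappa(C)$, which proves the claims on optimality and on the value.

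Now let $r_0=\rho_0$, and suppose that $r_n=\rho_n$ on $\{\tau^\star\geq n\}$. On $\{\tau^\star>n\}$,
\[
 1+\E[\rho_{n+1}\given\F_n]=\rho_n=r_n\leq1+\E[r_{n+1}\given\F_n].
\]
Together with $r_{n+1}\leq\rho_{n+1}$, this gives $r_{n+1}=\rho_{n+1}$ on that event. By induction, $r$ and $\rho$ agree up to and including time $\tau^\star$, so they first meet $g$ at the same time.
\end{proof}

When ties have positive probability, the same coefficients remain correct. Only the rule for breaking the ties has to be chosen with care. A \emph{randomized} policy is one that may also use an auxiliary random variable, independent of the hypothesis, the parameter and the data.

\begin{theorem}\label{thm:ties}
Let $C$ maximize $L_\kappa$ over $[0,\infty)^4$.
\begin{enumerate}
\item[(a)] Among randomized policies, Problem~\ref{prb:constr} has a solution. Every solution also solves Problem~\ref{prb:bayes} for $C$ and has expected run-length $L_\kappa(C)$.
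\item[(b)] The same holds among non-randomized policies if $p(\Hyp_1\given\stat{1})$ has a continuous distribution and $\pi_C^\star$ takes at least one sample, i.e., $d_0<g_0$.
\end{enumerate}
\end{theorem}

The proof, which is independent of Theorem~\ref{thm:main}, is deferred to Appendix~\ref{app:ties}.

\section{Discussion}\label{sec:discussion}

The condition $P(T_C)=0$ is not written in Theorem~5.1 of RFZ, but it enters both the statement and the proof. The statement speaks of \emph{the} optimal policy for the given coefficients. The proof disregards ties between the two decisions by their Remark~3.1, and ties between stopping and continuing by their Lemma~4.3. Theorem~\ref{thm:main}(b) thus covers every case to which that argument applies, and it needs ties to be absent only where the policy stops.

Lemma~4.3 of RFZ asserts that the boundary of the stopping region is a null set whenever the posterior probabilities are continuous random variables. Its proof supposes that a boundary of positive probability contains a rectangle of values of the statistic and the posterior probabilities, which need not be so. Section~\ref{sec:examples} shows that both the lemma and the unqualified theorem are false. What continuity does imply is Theorem~\ref{thm:ties}(b). Moreover, rare ties do little harm to $\pi_C^\star$ as a test. By Theorem~\ref{thm:main}(a) and \eqref{eq:weak}, its expected run-length never exceeds that of a feasible policy, and
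\[
 P(\delta^\star=1-i\given\Hyp_i)\leq\kappa_i+P(T_C\given\Hyp_i),\qquad i=0,1.
\]

The proof of Theorem~\ref{thm:main} is short because the Bellman recursion is examined at a single value of $C$. Nothing has to be known about how the stopping regions move with $C$. This removes the recursions for the derivatives and for the errors, the interchange of differentiation and integration, and the separate treatment of vanishing coefficients. Unlike the general duality route, it also needs no randomization, compactness or separation.

The derivative formula of RFZ (their Theorem~4.2) was not used, but it follows at once. Suppose that $P(T_C)=0$ and that $C+u/m\geq0$ for large $m$. By Theorem~\ref{thm:regret},
\[
 m\bigl(\rho_0(C+u/m)-\rho_0(C)\bigr)=\inf_\pi\E[mR_\pi+u\cdot Y_\pi]\leq u\cdot\E[Y_{\pi_C^\star}],
\]
and Lemma~\ref{lem:path} gives the reverse inequality in the limit. Hence $\partial\rho_0/\partial C_j=\E[Y^j_{\pi_C^\star}]$, with a one-sided derivative if $C_j=0$. The formula for $\rho_n$ is the same statement for the problem started at $\stat{n}$.

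Finally, the proof of Theorem~\ref{thm:main} uses only a filtration, finitely many choices $(n,i)$, and non-negative integrable error vectors. It therefore applies to dependent observations and to any finite number of hypotheses and constraints. With the same proviso on ties, this includes Theorem~5.1 of \citet{rfzmulti}.

\section{Examples}\label{sec:examples}

Both examples satisfy all assumptions of RFZ and have continuously distributed posterior probabilities for every $n\geq1$. They show that the conditions on ties in Section~\ref{sec:coeff} cannot be dropped.

\subsection{A Tie Before the First Sample}

Take the shift-in-mean model of RFZ, in which the observations are Gaussian with mean $\Theta$, and $\Theta$ is negative under $\Hyp_0$ and positive under $\Hyp_1$. Let $\kappa_0=\kappa_1=1/2$ and $\kappa_{2+i}=\Var[\Theta\given\Hyp_i]$. The expected error vectors of the two policies with $\tau=0$ have an average of at most $b$. Hence $L_\kappa\leq0$, and the maximum is $L_\kappa(0)=0$. Neither of these policies is feasible, whereas deciding by the sign of $X_1$ is. So Problem~\ref{prb:constr} has value $1$ and its dual has value $0$. In particular, Theorem~\ref{thm:ties}(b) fails without the condition $d_0<g_0$.

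\subsection{A Tie After the First Sample}

Let $N=2$ and $p(\Hyp_1)=4/5$. Let $\Theta$ be uniform on $\{-3,-1\}$ under $\Hyp_0$ and on $\{1,3\}$ under $\Hyp_1$. The observations are $X_n=(B_n|\Theta|,U_n)$. Given $\Theta$, all $B_n$ and $U_n$ are independent, $B_n$ is Bernoulli with mean $1/3$, and $U_n$ has density
\[
 \tfrac32(1+u\sgn\Theta),\qquad \tfrac13<|u|<\tfrac23.
\]
Under either hypothesis, $U_n$ and $\Theta$ have opposite signs with probability $1/4$. The $n$th sample multiplies the posterior odds of $\Hyp_1$ by $(1+U_n)/(1-U_n)$. This factor lies in $(2,5)$ if $U_n>0$ and in $(1/5,1/2)$ if $U_n<0$. Both posterior variances equal $1$ until some $B_n=1$ reveals $|\Theta|$, and they equal $0$ afterwards. The odds and $\max_{k\leq n}B_k|\Theta|$ form a sufficient statistic.

Choose $C=(4,4,4,4)$. Then $g_n=4$ while $|\Theta|$ is hidden, and $g_n=4\min_ip(\Hyp_i\given\stat{n})$ once it is known. The more probable hypothesis is always an optimal decision, and we let $\pi_C^\star$ choose it. At time zero,
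\[
 d_0\leq1+\E[g_1]\leq1+\tfrac23\cdot4+\tfrac13\cdot4\cdot\tfrac15<4=g_0,
\]
so the first sample is taken. The event $A=\{B_1=0,\,U_1<0\}$ has probability $7/30$. On $A$ the odds lie in $(4/5,2)$, so the sign of $U_2$ determines which hypothesis is more probable at time two. Consequently,
\[
 d_1=1+\tfrac23\cdot4+\tfrac13\cdot4\cdot\tfrac14=4=g_1\qquad\text{on }A.
\]
The boundary of the stopping region is thus hit with positive probability.

Let $\pi'$ agree with $\pi_C^\star$, except that on $A$ it takes a second sample and then chooses the more probable hypothesis. Both policies have zero regret. Define $\kappa$ by
\[
 b=\tfrac12\bigl(\E[Y_{\pi_C^\star}]+\E[Y_{\pi'}]\bigr).
\]
These levels lie in the permitted ranges, because on $A\cap\{B_2=0\}$ the policy $\pi'$ makes each decision under each hypothesis with positive probability. For every $C'\geq0$,
\[
 L_\kappa(C')\leq\tfrac12\bigl(\ell(C',\pi_C^\star)+\ell(C',\pi')\bigr)=\E[\tau^\star]+\tfrac{7}{60},
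\]
with equality exactly when both policies solve Problem~\ref{prb:bayes} for $C'$. So $C$ is a maximizer, and Problem~\ref{prb:constr} has a solution by Theorem~\ref{thm:ties}(b).

Now let $C'$ be any maximizer. Then $\pi_C^\star$ has zero regret for $C'$, so $\pi_{C'}^\star$ stops no later than $\pi_C^\star$, by \eqref{eq:first}. The expected run-length of $\pi_{C'}^\star$ is therefore at most $L_\kappa(C')-7/60$. By \eqref{eq:weak}, $\pi_{C'}^\star$ is not feasible.

\section{Conclusions}

The optimality theorem of Reinhard, Fau\ss{} and Zoubir was derived from a regret identity and monotone convergence, and their linear program and derivative formula were recovered. The theorem holds as they state it whenever the Bayes policy for the optimal coefficients is unique. Otherwise it can fail, even for continuous posterior probabilities. The linear program then still gives the right coefficients and the right value, provided that ties are broken suitably, if necessary at random.

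\appendix
\section{Proof of Theorem \ref{thm:ties}}\label{app:ties}

The tools of this appendix are classical. Part~(a) is the separation argument mentioned in the introduction. Part~(b) eliminates randomization in the sense of \citet{dww}, by the extreme point method of \citet{lindenstrauss}. See \citet{pennanen} for the use of weak$^*$ compactness and extreme points in unconstrained stopping.

Adjoining the auxiliary variable to every $\F_n$ changes none of the conditional expectations in Section~\ref{sec:stopping}. Hence Theorem~\ref{thm:regret} and \eqref{eq:weak} hold for randomized policies.

Let $K$ be the set of arrays $\phi=(\phi_{n,i})$ of non-negative random variables that sum to one and in which $\phi_{n,i}$ is $\F_n$-measurable. A randomized policy defines such an array by $\phi_{n,i}=P(\tau=n,\delta=i\given\F_N)$. Conversely, $\phi\in K$ is realized by the policy that, on reaching time $n$, stops with decision $i$ with probability $\phi_{n,i}/(1-\sum_{k<n}\sum_j\phi_{k,j})$. Arrays with values in $\{0,1\}$ correspond to non-randomized policies.

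The set $K$ is a bounded, convex and weak$^*$ closed subset of $(L^\infty)^{2N+2}$. By the Banach--Alaoglu theorem, it is weak$^*$ compact. The linear map
\[
 z(\phi)=\sum_{n,i}\E\Bigl[\phi_{n,i}\bigl(n-L_\kappa(C),\;Y_{n,i}-b\bigr)\Bigr]\in\mathbb{R}^5
\]
is weak$^*$ continuous. For $\phi\in K$ it equals $(\E[\tau]-L_\kappa(C),\,\E[Y_\pi]-b)$.

\medskip
\noindent\emph{Part (a).} Suppose that $K^\star=\{\phi\in K:z(\phi)\leq0\}$ is empty. Then the compact convex set $z(K)$ is strictly separated from the non-positive orthant. That is, there are $w\geq0$ and $u\in[0,\infty)^4$ with $\min_{\phi\in K}(w,u)\cdot z(\phi)>0$. As $z(K)$ is bounded, this remains true when $w$ is increased slightly, so we may assume $w>0$. Dividing by $w$ gives $L_\kappa(u/w)>L_\kappa(C)$, a contradiction.

Hence there is a feasible randomized policy with $\E[\tau]\leq L_\kappa(C)$. By \eqref{eq:weak}, it is optimal, and every optimal policy has $\E[\tau]=L_\kappa(C)$ and $R_\pi=0$.

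\medskip
\noindent\emph{Part (b).} By the Krein--Milman theorem, the non-empty compact convex set $K^\star$ has an extreme point $\phi$. It suffices to show that $\phi$ takes values in $\{0,1\}$. If not, let $n$ be the smallest time at which $A=\{0<\phi_{n,i}<1\}$ has positive probability for some $i$. Since $R_{0,i}\geq g_0-d_0>0$ and $\phi$ has zero regret, $n\geq1$. By minimality, $\phi_{k,j}=0$ on $A$ for all $k<n$. Define
\[
 \psi_{k,j}=\phi_{k,j}\bigl(\one_{\{(k,j)=(n,i)\}}-\phi_{n,i}\bigr).
\]
Then $\sum_{k,j}\psi_{k,j}=0$ and $|\psi_{k,j}|\leq\phi_{k,j}$. It follows that $\phi\pm h\psi\in K$ for every $\F_n$-measurable $h$ with $|h|\leq\one_A$.

Because $p(\Hyp_1\given\stat{1})$ is $\F_n$-measurable and continuously distributed, $A$ splits into six events $A_1,\dots,A_6\in\F_n$ of positive probability. The six vectors $z(\one_{A_l}\psi)\in\mathbb{R}^5$ are linearly dependent. So some non-zero $h=\sum_lc_l\one_{A_l}$ with $|c_l|\leq1$ has $z(h\psi)=0$, and then $\phi\pm h\psi\in K^\star$. Since $\psi_{n,i}>0$ on $A$, we have $h\psi\neq0$. This contradicts the extremality of $\phi$. \qed

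\begin{thebibliography}{99}
\small

\bibitem[Danskin(1966)]{danskin}
Danskin, J.~M. (1966). The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics} 14: 641--664.

\bibitem[Davis and Karatzas(1994)]{davis}
Davis, M.~H.~A. and Karatzas, I. (1994). A deterministic approach to optimal stopping. In \emph{Probability, Statistics and Optimisation}, F.~P. Kelly, ed., 455--466. Wiley.

\bibitem[Dvoretzky et~al.(1951)]{dww}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics} 22: 1--21.

\bibitem[Fau\ss{} and Zoubir(2015)]{fz}
Fau\ss{}, M. and Zoubir, A.~M. (2015). A linear programming approach to sequential hypothesis testing. arXiv:1501.05870.

\bibitem[Fau\ss{} et~al.(2018)]{fzp}
Fau\ss{}, M., Zoubir, A.~M., and Poor, H.~V. (2018). Minimax optimal sequential hypothesis tests for Markov processes. arXiv:1811.04286.

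\bibitem[Haugh and Kogan(2004)]{haugh}
Haugh, M.~B. and Kogan, L. (2004). Pricing American options: A duality approach. \emph{Operations Research} 52: 258--270.

\bibitem[Kennedy(1982)]{kennedy}
Kennedy, D.~P. (1982). On a constrained optimal stopping problem. \emph{Journal of Applied Probability} 19: 631--641.

\bibitem[Lindenstrauss(1966)]{lindenstrauss}
Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{Journal of Mathematics and Mechanics} 15: 971--972.

\bibitem[Middleton and Esposito(1968)]{middleton}
Middleton, D. and Esposito, R. (1968). Simultaneous optimum detection and estimation of signals in noise. \emph{IEEE Transactions on Information Theory} 14: 434--444.

\bibitem[Milgrom and Segal(2002)]{milgrom}
Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70: 583--601.

\bibitem[Novikov(2009)]{novikov}
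Novikov, A. (2009). Optimal sequential multiple hypothesis tests. \emph{Kybernetika} 45: 309--330.

\bibitem[Pennanen and Perkki\"o(2018)]{pennanen}
Pennanen, T. and Perkki\"o, A.-P. (2018). Optimal stopping without Snell envelopes. arXiv:1812.04112.

\bibitem[Pfeiffer et~al.(2020)]{pfeiffer}
Pfeiffer, L., Tan, X., and Zhou, Y. (2020). Duality and approximation of stochastic optimal control problems under expectation constraints. arXiv:2007.00561.

\bibitem[Reinhard et~al.(2018)]{rfz}
Reinhard, D., Fau\ss{}, M., and Zoubir, A.~M. (2018). Bayesian sequential joint detection and estimation. arXiv:1807.03234.

\bibitem[Reinhard et~al.(2020)]{rfzmulti}
Reinhard, D., Fau\ss{}, M., and Zoubir, A.~M. (2020). Bayesian sequential joint detection and estimation under multiple hypotheses. arXiv:2003.12405.

\bibitem[Reinhard and Zoubir(2026)]{survey}
Reinhard, D. and Zoubir, A.~M. (2026). (Sequential) joint detection and estimation: Classic results and new directions. arXiv:2608.26278.

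\bibitem[Rogers(2002)]{rogers}
Rogers, L.~C.~G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance} 12: 271--286.

\bibitem[Wald(1947)]{wald}
Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

\bibitem[Wu and Rus(2027)]{wurus}
Wu, Y. and Rus, V. (2027). Certifying the optimality of a stopping policy. arXiv:2612.47818.

\bibitem[Y{\i}lmaz et~al.(2016)]{yilmaz}
Y{\i}lmaz, Y., Li, S., and Wang, X. (2016). Sequential joint detection and estimation: Optimum tests and applications. \emph{IEEE Transactions on Signal Processing} 64: 5311--5326.

\end{thebibliography}

\end{document}
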